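# An Adaptive Smoothing Framework for Convex Optimization with Compositional Nonsmooth Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smoothing methods for nonsmooth convex programs take as input a smooth approximation of each problem function. We remove this requirement for functions assembled from standard convex atoms by the usual composition rule. Each atom receives its own smoothing parameter, driven by the linearization errors observed at that atom. The resulting scheme computes an $\varepsilon$-optimal and $\varepsilon$-feasible point in $\tilde{\mathcal O}(\Gamma MR/\varepsilon)$ passes through the expression. Here $R$ is the diameter of the domain, $\Gamma$ is a weighted depth, and $M$ is the true Lipschitz constant of the composed functions near the domain, for which black-box methods need order $(MR/\varepsilon)^2$ steps. The bound involves no dimension, no Lipschitz constants of intermediate layers and no constraint qualification, and $M$ need not be known. A lower bound shows that the joint dependence on $\Gamma$ and $MR/\varepsilon$ is optimal for deterministic methods, up to logarithms, until it meets the black-box rate. We also prove that every fixed smoothing of the atoms can lose a factor polynomial in the size of the expression.

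**Keywords** Convex optimization · Smoothing · Compositional constraints · Lower bounds

## 1 Introduction

This paper concerns the program

$$\min_{x\in\mathcal X}\ \{f(x)\mid g(x)\le 0\},\tag{P}$$

in which $\mathcal X\subset\mathbb R^n$ is compact and convex. The functions $f,g_1,\dots,g_m$ are built from affine functions by nesting sums, maxima, norms, exponentials and similar atoms, in a way that certifies their convexity.

If these functions are treated as black boxes, order $(MR/\varepsilon)^2$ subgradients are necessary and sufficient in high dimension [11]. If smooth approximations are supplied, the exponent improves. Zhang, Shanbhag and Fang [19] obtain $\tilde{\mathcal O}(\varepsilon^{-3/2})$ with a progressively smoothed augmented Lagrangian method. They motivate their work by compositional and risk constraints, and leave the passage from smoothable layers to smoothable compositions for future work.

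The difficulty is quantitative. Smoothing each layer gives a smooth function, but its constants depend on the intermediate layers and may be much worse than $M$ suggests. The Moreau envelope has the right constants, but evaluating it is another nonsmooth convex program.

> **Gap.** Does knowing the expression of a convex function give a quadratic speedup over black-box methods, in terms of the same constants $M$ and $R$?

We answer this question affirmatively, and determine the price of nesting.

**1.1. Related work.** (a) *Smoothing techniques.* Nesterov [12] introduced accelerated smoothing. Beck and Teboulle [2] abstracted it through $(\alpha,\beta)$-smoothings, which are $(\alpha/\eta)$-smooth convex functions with $f_\eta\le f\le f_\eta+\beta\eta$. These yield $\mathcal O(\sqrt{\alpha\beta}R/\varepsilon)$ steps. Variable smoothing [3, 13, 16] changes the parameter along a schedule. Optimal smoothings are known for sublinear functions [14] and for $\ell_p$ regression losses [18].

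(b) *Constraints and compositions.* Zhang and Lan [20] attain the accelerated rate under smooth constraints, and their method can be applied to smoothed ones. Nested maxima are smoothed by dilated regularizers in sequential games [6] and dynamic programming [9]. The resulting constants depend on the number of decision points or paths. We know of no earlier $\tilde{\mathcal O}(1/\varepsilon)$ bound for general compositions in terms of their true Lipschitz constant. Table 1 compares the guarantees.

(c) *Borrowed ideas.* Our update is the AdaHedge balancing rule [4], applied separately at every atom. Composing local guarantees along an expression resembles the regret circuits of [5]. Lemma 4 adapts the heavy-tailed randomization behind Nikishin–Maurey factorization theorems [21]. The outer iteration is accelerated dual averaging [12, 17], and constraints are handled by a level search in the spirit of [8]. The lower bound uses the bidiagonal resisting oracles of Nemirovski [10] and of Kornowski and Shamir [7]. They prove bounds of order $\varepsilon^{-1}$ for linear equations and, up to logarithms, $\varepsilon^{-2/3}$ for matrix games.

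**Table 1.** Guarantees for nonsmooth convex programs

| Ref. | Access | Complexity | Comment |
|---|---|---|---|
| [11] | subgradients | $\Theta((MR/\varepsilon)^2)$ | black box |
| [19] | given smoothings | $\tilde{\mathcal O}(\varepsilon^{-3/2})$ | depends on $\alpha,\beta$ and multipliers |
| [2, 12, 20] | given smoothings | $\mathcal O(\sqrt{\alpha\beta}R/\varepsilon)$ | depends on multipliers |
| Theorem 3 | expression | $\tilde{\mathcal O}(\Gamma MR/\varepsilon)$ | no constraint qualification |
| Theorem 4 | matrix-vector products | $\tilde\Omega(\min\{\Gamma MR/\varepsilon,(MR/\varepsilon)^2\})$ | deterministic methods |

**1.2. Applications.** (a) *Regression and classification.* Fused Lasso constraints and hinge-loss Neyman–Pearson constraints have $\Gamma=\mathcal O(1)$. For $\|Ax-b\|_1$ with $s$ rows, $M$ is at most $\|A\|_{2\to1}$, whereas a common smoothing parameter leads to $\sqrt s\,\|A\|_2$.

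(b) *Nested risk constraints.* For $c\in[0,1]$, the mean–semideviation of $Z$ equals $(1-c)\mathbb EZ+c\,\mathbb E\max\{Z,\mathbb EZ\}$. Nesting it over $D$ stages adds $\mathcal O(D)$ to $\Gamma$, whatever the number of scenarios.

(c) *Piecewise linear models.* Any formula in maxima and sums of $s$ affine functions can be rewritten with $\Gamma=\mathcal O(\ln s)$, however deeply it is nested.

**1.3. Contributions.**

(i) We construct an adaptive smoothing of a composition and bound its error by the Lipschitz constant of the output alone (Theorem 1). The atoms need not be Lipschitz.

(ii) We derive complexities of $\tilde{\mathcal O}(\Gamma MR/\varepsilon)$ for convex programs and $\tilde{\mathcal O}(\varepsilon^{-1/2})$ for strongly convex ones, with a computable termination criterion (Theorems 2 and 3).

(iii) We show that fixed smoothings of the atoms cannot provide comparable constants (Proposition 1).

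(iv) We prove a lower bound that matches (ii) in the convex case, including the factor $\Gamma$ (Theorem 4).

**Organization.** Section 2 presents the framework, Section 3 the rate analysis, and Section 4 the upper and lower complexity bounds. Section 5 concludes. Three lemmas are proved in the Appendix.

**Notation.** The norm $\|\cdot\|$ is Euclidean and $\Pi_{\mathcal X}$ is the projection onto $\mathcal X$. We fix $R>0$ with $\operatorname{diam}\mathcal X\le R$, and $\mathcal X_R$ is the set of points within distance $R$ of $\mathcal X$. Infeasibility is measured by $d_-(z)=\|z_+\|$. Second differences are written

$$\omega_h(z;d)=h(z+d)+h(z-d)-2h(z).$$

For convex $h$ and $s\in[0,1]$ we have $0\le\omega_h(z;sd)\le s\,\omega_h(z;d)$. A tilde hides logarithmic factors.

## 2 An Adaptive Smoothing Framework

### 2.1 Background and Assumptions

The following definition is the composition rule of disciplined convex programming [22].

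**Definition 1.** A *convex circuit* is a finite directed acyclic graph with an output node. Each leaf $v$ carries an affine function $F_v$, and together the leaves form a vector $Ax+b$. Every other node $v$, called a *gate*, carries a real-valued convex function $h_v$ that is nondecreasing in each argument not supplied by a leaf. It computes $F_v=h_v((F_j)_j)$, where $j$ ranges over the inputs of $v$. The function at the output is denoted by $F$.

Every $F_v$ is convex. We require that a gate can be smoothed with little curvature along any segment on which it is nearly affine.

**Definition 2.** Let $\kappa\ge1$. A convex function $h:\mathbb R^k\to\mathbb R$ is *$\kappa$-smoothable* if for every $\eta>0$ there is a convex $h_\eta$ with $h_\eta\le h\le h_\eta+\eta$ such that, for all $z,d$ and $s\in[0,1]$,

$$\omega_h(z;d)\le\eta\quad\Longrightarrow\quad\omega_{h_\eta}(z;sd)\le\kappa\eta s^2 .$$

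We set $h_0=h$. For affine $h$ we take $h_\eta=h$.

This is an affine-invariant strengthening of the notion in [2]. If $h$ is $G$-Lipschitz, then $h_\eta$ is $(4\kappa G^2/\eta)$-smooth.

**Lemma 1.** *The following hold, with $h_\eta$ in closed form in (b)–(d).*

*(a) $\kappa$-smoothability is preserved by positive scaling, by affine substitution and by adding an affine function.*

*(b) For $k\ge2$, the maximum of $k$ numbers, their log-sum-exp, and the largest eigenvalue of a symmetric $k\times k$ matrix are $(18\ln k)$-smoothable.*

*(c) The functions $e^z$, $|z|^p$ and $z_+^p$ with $p\ge2$ are $8$-smoothable.*

*(d) In every dimension, $\|z_+\|$ and $\|z\|$ are $1400$-smoothable.*

Absolute values, hinge losses and logistic losses are covered by (a) and (b).

Give each affine gate the weight $\gamma_v=0$, and each other gate the weight $\gamma_v=\sqrt{1+4\kappa_v}$, where $h_v$ is $\kappa_v$-smoothable. A circuit has *weighted depth* $\Gamma\ge1$ if the weights along every path sum to at most $\Gamma$. In particular, sums contribute nothing to $\Gamma$.

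**Assumption 1.** (a) The set $\mathcal X$ is compact and convex, and (P) is feasible with optimal value $f^*$. (b) The functions $f,g_1,\dots,g_m$ are given by convex circuits of weighted depth $\Gamma$. (c) The functions $f$ and $d_-(g(\cdot))$ are $M$-Lipschitz on $\mathcal X_R$.

Until Section 4 we minimize a single circuit $F$ over $\mathcal X$. It has weighted depth $\Gamma$ and is $M$-Lipschitz on $\mathcal X_R$.

### 2.2 Analysis of Smoothed Circuits

Each gate keeps an *account* $c_v\ge0$. Its smoothing parameter $\eta_v$ is the largest number $2^i$, $i\in\mathbb Z$, not exceeding $c_v$, and $\eta_v=0$ if $c_v=0$. Thus $\eta_v\le c_v\le2\eta_v$. The *surrogate* $\hat F$, with node functions $\hat F_v$, is obtained by replacing every $h_v$ with

$$H_v=h_{v,\eta_v}-\eta_v-c_v .$$

When all accounts vanish, $\hat F=F$.

At a point $y$, let $z_v=(\hat F_j(y))_j$ and choose $p_v\in\partial h_{v,\eta_v}(z_v)$. Let $q_v=\nabla F_v$ at leaves and $q_v=\sum_jp_{vj}q_j$ at gates, and let $q$ be this vector at the output. An *update with $(y,u)$* forms $d_v=(q_j^\top u)_j$ and replaces all accounts simultaneously by

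$$c_v^+=c_v+h_{v,\eta_v}(z_v+d_v)-h_{v,\eta_v}(z_v)-p_v^\top d_v .\tag{1}$$

A forward sweep gives all $z_v$ and $p_v$, a backward sweep gives $q$, and a second forward sweep gives all $d_v$ and $c_v^+$. We call this work a *pass*. It uses two evaluations of each smoothed gate, two products with $A$ and one with $A^\top$.

**Lemma 2.** *For any accounts, each $\hat F_v$ is convex, $\hat F_v\le F_v$, and $q_v\in\partial\hat F_v(y)$. After an update with $(y,u)$, we have $c_v^+\ge c_v$ and*

$$\hat F^+(y+u)\le\hat F(y)+q^\top u .\tag{2}$$

*Proof.* If $h_v$ is nondecreasing in an argument, then $h_{v,\eta}\le h_v$ is bounded above as that argument decreases. By convexity, $h_{v,\eta}$ is nondecreasing in it as well. The first three claims follow by induction, and $c_v^+\ge c_v$ is the subgradient inequality.

Either $\eta_v^+=\eta_v$ or $\eta_v^+\ge2\eta_v$. In the second case,

$$h_{v,\eta_v^+}-\eta_v^+\le h_v-2\eta_v\le h_{v,\eta_v}-\eta_v .$$

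In both cases (1) gives $H_v^+(z_v+d_v)\le H_v(z_v)+p_v^\top d_v$.

Suppose inductively that $\hat F_j^+(y+u)\le z_{vj}+d_{vj}$ for all inputs $j$ of $v$. Equality holds at leaves. Monotonicity then yields

$$\hat F_v^+(y+u)\le H_v^+(z_v+d_v)\le\hat F_v(y)+q_v^\top u .\qquad\square$$

Inequality (2) is a descent lemma without a quadratic term. Its price is that $\hat F$ drifts below $F$, and Theorem 1 will bound this drift.

### 2.3 The Scheme and Its Termination Criterion

Write $a_k=k(k+1)/2$ and $\theta_k=2/(k+1)$.

> **Adaptive smoothing scheme (Ad-Sm).** Given $x_0=w_0\in\mathcal X$, $\varepsilon>0$, $r>0$ and $N=2^J-1$, put $\sigma=\varepsilon a_N/r^2$, $\tau=r/N$ and $\psi_0(x)=\frac\sigma2\|x-x_0\|^2$. Set $S$ and all accounts to zero. For $k=1,\dots,N$:
>
> [1] Let $y_k=(1-\theta_k)x_{k-1}+\theta_kw_{k-1}$. Compute $q_k\in\partial\hat F(y_k)$ as above, and put $l_k(x)=\hat F(y_k)+q_k^\top(x-y_k)$.
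>
> [2] Let $\psi_k=\psi_{k-1}+k\,l_k$, $\ w_k=\arg\min_{\mathcal X}\psi_k$, $\ x_k=(1-\theta_k)x_{k-1}+\theta_kw_k$ and $u_k=x_k-y_k$.
>
> [3] Add $\|u_k\|^2$ to $S$. If $S\ge\tau^2$ or $k+1$ is a power of two, reset $S$ and all accounts to zero. Otherwise, update with $(y_k,u_k)$.
>
> Output $x_N$.

An iteration costs one pass and one projection, since $w_k=\Pi_{\mathcal X}[x_0-\sigma^{-1}\sum_{i\le k}iq_i]$. We run the scheme for $N=1,3,7,\dots$ until

$$F(x_N)-\psi_N(w_N)/a_N\le\varepsilon/2 .\tag{T}$$

Suppose that a minimizer $x^*$ lies within distance $r$ of $x_0$, which is automatic for $r=R$. Since $l_k\le F$,

$$\psi_N(w_N)\le\psi_N(x^*)\le a_N(F(x^*)+\varepsilon/2).$$

Hence (T) certifies that $F(x_N)-F(x^*)\le\varepsilon$. Neither the scheme nor the test uses $M$, $\Gamma$ or any $\kappa_v$.

## 3 Rate Analysis

### 3.1 Preliminary Results

The first lemma bounds the growth of an account by the second differences of its gate along long steps.

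**Lemma 3.** *In the update (1), for every $t\ge1$,*

$$t\sqrt{(c_v^+)^2-c_v^2}\ \le\ \gamma_v\big(\omega_{h_v}(z_v;td_v)+2\eta_v\big).$$

Different steps may charge different gates, so adding these estimates gate by gate would introduce the size of the circuit. The second lemma avoids this by providing one random direction that detects the charges at all gates. The randomness is used only in the analysis.

**Lemma 4.** *Let $\lambda\ge1$, and let $(u_k)$ be at most $N$ vectors with $\sum_k\|u_k\|^2\le\tau^2$. There is a random vector $U$ with $\|U\|\le3\lambda\tau\sqrt{1+\ln N}$ that has the following property. If $\Psi:\mathbb R^n\to[0,\infty)$ is even and convex, and numbers $e_k\ge0$ satisfy $te_k\le\Psi(tu_k)$ for all $t\ge1$, then*

$$\lambda\Big(\sum_ke_k^2\Big)^{1/2}\le6\,\mathbb E\Psi(U).$$

### 3.2 The Smoothing Error

Put $C_N=5184\,\Gamma M\sqrt{1+\ln N}$. We have not optimized numerical constants.

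**Theorem 1 (Smoothing error).** *Starting from zero accounts, perform at most $N$ updates $(y_k,u_k)$. Suppose that*

*(i) $\sum_k\|u_k\|^2\le\tau^2$, where $0<C_N\tau\le MR$;*

*(ii) there are points $w_1,\dots,w_I\in\mathcal X$ of which every $y_k$ is a convex combination with weights at most $8/I$.*

*Then the final surrogate satisfies $F-C_N\tau\le\hat F\le F$ on $\mathcal X$.*

*Proof.* The upper bound is part of Lemma 2. Fix $x\in\mathcal X$, and let $c_v$ denote the final accounts.

*Step 1: linearize the original circuit at $x$.* Choose $\bar p_v\in\partial h_v((F_j(x))_j)$, so that $\bar p_{vj}\ge0$ unless $j$ is a leaf. At leaves put $\ell_v=F_v$ and $E_v=0$. At gates put

$$\ell_v=F_v(x)+\sum_j\bar p_{vj}\big(\ell_j-F_j(x)\big),\qquad E_v=3c_v+\sum_j\bar p_{vj}E_j .$$

Each $\ell_v$ is affine. The convex function $\Delta_v=F_v-\ell_v$ vanishes at $x$, and vanishes identically at leaves. The subgradient inequality and induction give

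$$\Delta_v\ge\sum_j\bar p_{vj}\Delta_j\ge0 .\tag{3}$$

Accounts never decrease, so $H_v\ge h_v-3c_v$ at all times. The same induction shows that, at all times,

$$\hat F_v\ge\ell_v-E_v\quad\text{on }\mathbb R^n .\tag{4}$$

It therefore suffices to prove that $E_v\le C_N\tau$ at the output.

*Step 2: bound one update.* Define the nonnegative, even, convex function

$$\Psi_v(u)=\frac8I\sum_{i=1}^I\big[\Delta_v(w_i+u)+\Delta_v(w_i-u)\big].$$

Let $z,d,\eta$ be the values of $z_v,d_v,\eta_v$ in the $k$th update. By Lemma 2, $z_j+td_j\le F_j(y_k+tu_k)$ for every real $t$, with equality at leaves. Hence $h_v(z+td)\le F_v(y_k+tu_k)$. By (4),

$$h_v(z)\ge\hat F_v(y_k)+\eta\ge\ell_v(y_k)-E_v+\eta .$$

Combining these inequalities and then using (ii), we obtain

$$\omega_{h_v}(z;td)+2\eta\le\Delta_v(y_k+tu_k)+\Delta_v(y_k-tu_k)+2E_v\le\Psi_v(tu_k)+2E_v .\tag{5}$$

*Step 3: bound one account.* Let $\lambda=R/(3\tau\sqrt{1+\ln N})$. By (i), $\lambda\ge1728\,\Gamma$. Let $U$ be given by Lemma 4, so that $\|U\|\le R$, and put $W_v=\mathbb E\Psi_v(U)$.

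Let $e_k^2$ be the increase of the squared account of $v$ in the $k$th update. Then $\sum_ke_k^2=c_v^2$. By Lemma 3 and (5), Lemma 4 applies with $\Psi=\gamma_v(\Psi_v+2E_v)$. Writing $\vartheta=18/\lambda$, we get

$$3c_v\le\vartheta\gamma_v(W_v+2E_v).\tag{6}$$

The same $U$ serves every gate, so (3) implies

$$\sum_j\bar p_{vj}W_j\le W_v .\tag{7}$$

*Step 4: sum along the circuit.* Let $\Gamma_v$ be the largest weight of a path ending at $v$. We claim that $E_v\le2\vartheta\Gamma_vW_v$. This is trivial at leaves. If it holds at the inputs of $v$, then (6) and (7) give

$$E_v\le\vartheta\gamma_v(W_v+2E_v)+2\vartheta(\Gamma_v-\gamma_v)W_v .$$

Since $4\vartheta\Gamma\le1$,

$$(1-2\vartheta\gamma_v)E_v\le\vartheta(2\Gamma_v-\gamma_v)W_v\le(1-2\vartheta\gamma_v)\,2\vartheta\Gamma_vW_v ,$$

and the claim follows.

At the output, $\ell_v$ supports $F$ at $x$, so its slope has norm at most $M$. Thus $\Delta_v\le2MR$ on $\mathcal X$. For $w\in\mathcal X$ and $\|u\|\le R$,

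$$\Delta_v(w+u)+\Delta_v(w-u)=\omega_F(w;u)+2\Delta_v(w)\le6MR .$$

Hence $W_v\le48MR$, and $E_v\le(36/\lambda)\,\Gamma\cdot48MR=C_N\tau$. $\square$

### 3.3 Rate of the Scheme

**Theorem 2 (Rate of Ad-Sm).** *Let $0<\varepsilon\le MR$. If $N\ge64\,C_Nr/\varepsilon$, then (T) holds. Consequently, with $Q=\Gamma Mr/\varepsilon$, the runs $N=1,3,7,\dots$ terminate after $\mathcal O\big(1+Q\sqrt{\ln(2+Q)}\big)$ iterations in total.*

*Proof.* The hypothesis gives

$$C_N\tau\le\varepsilon/64\le MR,\qquad\sigma\tau=\frac{\varepsilon(N+1)}{2r}\ge32\,C_N .\tag{8}$$

Let $\hat F_k$ be the surrogate after iteration $k$, with $\hat F_0=F$. The resets divide the iterations into blocks, each contained in an interval $2^{j-1}\le k<2^j$.

We first check that Theorem 1 applies to $\hat F_{k-1}$. The updates since the last reset satisfy $\sum\|u_i\|^2<\tau^2$. Moreover,

$$y_k=\frac1{a_k}\Big(\sum_{i=1}^{k-1}iw_i+kw_{k-1}\Big).$$

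For $2^{j-1}\le k<2^j$, this is a convex combination of $w_0,\dots,w_{2^j-1}$ with weights at most $2k/a_k\le8/2^j$. Therefore $l_k(y_k)\ge F(y_k)-C_N\tau$.

If $q_k\neq0$, evaluating $l_k\le F$ at $y_k+Rq_k/\|q_k\|$ gives $\|q_k\|\le M+C_N\tau/R\le2M$. It follows that

$$F(x_k)\le F(y_k)+M\|u_k\|\le l_k(x_k)+C_N\tau+3M\|u_k\| .$$

Put $\varrho_k=C_N\tau+3M\|u_k\|$ if iteration $k$ resets, and $\varrho_k=0$ otherwise. Using the last display in the first case and (2) in the second, we have $\hat F_k(x_k)\le l_k(x_k)+\varrho_k$. Since $l_k\le\hat F_{k-1}$,

$$a_k\hat F_k(x_k)\le a_{k-1}\hat F_{k-1}(x_{k-1})+k\,l_k(w_k)+a_k\varrho_k .$$

Strong convexity of $\psi_{k-1}$ gives

$$k\,l_k(w_k)\le\psi_k(w_k)-\psi_{k-1}(w_{k-1})-\tfrac\sigma2\|w_k-w_{k-1}\|^2 .$$

We sum over $k$, using $u_k=\theta_k(w_k-w_{k-1})$ and $\hat F_N=F$:

$$a_NF(x_N)\le\psi_N(w_N)+\sum_{k=1}^N\Big[a_k\varrho_k-\frac\sigma8(k+1)^2\|u_k\|^2\Big].\tag{9}$$

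Consider a block ending at $k$, and let $S$ be its total squared movement, including step $k$. Every $i$ in the block satisfies $(i+1)^2\ge(k+1)^2/4\ge a_k/2$. The block therefore contributes at most

$$a_k\Big(2C_N\max\{\tau,\sqrt S\}-\frac{\sigma S}{16}\Big)$$

to the sum in (9). If $S\ge\tau^2$, this is nonpositive by (8). Otherwise $k=2^j-1$ for some $j$, and the contribution is at most $2C_N\tau a_k$.

Since $\sum_{j\le J}a_{2^j-1}\le2a_N$, the sum in (9) is at most $4C_N\tau a_N\le\varepsilon a_N/16$. This proves (T). The least $N$ that meets the hypothesis is $\mathcal O(1+Q\sqrt{\ln(2+Q)})$, and the run lengths grow geometrically. $\square$

## 4 Overall Complexity Guarantees

### 4.1 Guarantees for Convex and Strongly Convex $f$

**Theorem 3 (Overall complexity).** *Let Assumption 1 hold and let $0<\varepsilon\le MR$. A point $x\in\mathcal X$ with*

$$f(x)-f^*\le\varepsilon\quad\text{and}\quad d_-(g(x))\le\varepsilon$$

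*can be computed deterministically, without knowledge of $M$, in the following number of passes and projections.*

*(a) (Convex $f$.) $\mathcal O\big(Q\ln^{3/2}(2Q)\big)$, where $Q=\Gamma MR/\varepsilon$.*

*(b) (Strongly convex $f$.) $\tilde{\mathcal O}\big(1+\Gamma(1+\rho)M/\sqrt{\mu\varepsilon}\big)$, if $f$ is $\mu$-strongly convex on $\mathcal X$, a Lagrange multiplier $\lambda^*$ exists, and $\mu$ and some $\rho\ge1+\|\lambda^*\|$ are known.*

*Proof.* (a) For $t\in\mathbb R$, let $F^t=\max\{f-t,\,d_-(g)\}$. By Lemma 1 this is a circuit of weighted depth $\Gamma+\mathcal O(1)$, and it is $M$-Lipschitz on $\mathcal X_R$. Minimize it to accuracy $\varepsilon/2$ by Theorem 2 with $r=R$. Call $t$ *accepted* if the output has $F^t\le\varepsilon/2$. Every $t\ge f^*$ is accepted, so every rejected level lies below $f^*$.

Let $t_0=f(x_0)-R\|q\|$ for some $q\in\partial f(x_0)$. Then $0\le f^*-t_0\le2MR$. Test $t_0+(2^j-1)\varepsilon$ for $j=0,1,\dots$ until a level is accepted. If $j>0$, bisect until an accepted and a rejected level differ by at most $\varepsilon/2$. After $\mathcal O(\ln(2Q))$ tests we hold an accepted level $t\le f^*+\varepsilon/2$, and its output has the required properties.

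(b) Let $F=f+\rho\,d_-(g)$, which is $(1+\rho)M$-Lipschitz on $\mathcal X_R$. On $\mathcal X$ we have $f+\|\lambda^*\|d_-(g)\ge f^*$. Hence $\min_{\mathcal X}F=f^*$ and

$$F-f^*\ge\max\{f-f^*,\,d_-(g)\}.$$

Let $\varepsilon_0=R\|q\|$ for some $q\in\partial F(x_0)$, so that $F(x_0)-f^*\le\varepsilon_0\le(1+\rho)MR$. In stage $j\ge1$, apply Theorem 2 from the previous output with $\varepsilon_j=2^{-j}\varepsilon_0$ and $r_j=\sqrt{4\varepsilon_j/\mu}$. Strong convexity places the minimizer within $r_j$ of the starting point. Stage $j$ costs $\tilde{\mathcal O}(1+\Gamma(1+\rho)M/\sqrt{\mu\varepsilon_j})$. Summing until $\varepsilon_j\le\varepsilon$ proves the claim. $\square$

For piecewise linear formulas, the depth can be removed. A *max-plus formula* is a binary tree with affine leaves in which every gate is a maximum or a sum. Nonnegative multipliers can be absorbed into the leaves.

**Corollary 1.** *If $f,g_1,\dots,g_m$ are max-plus formulas with $s$ leaves in total, of any depth, then Theorem 3 holds with $\Gamma=\mathcal O(\ln(2s))$. A pass costs $\mathcal O(s)$ operations besides the products with $A$ and $A^\top$.*

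*Proof.* We use tree contraction [1]. A *rake* deletes a leaf and its parent and attaches the sibling to the grandparent. Any binary tree with $s$ leaves can be reduced to constant size in $\mathcal O(\ln(2s))$ rounds of non-interfering rakes.

Label each edge by a map $z\mapsto\max\{z+p,q\}$, where $p$ is $0$ or a computed node, and $q$ is $-\infty$ or a computed node. These maps include the identity, $z\mapsto z+\ell$ and $z\mapsto\max\{z,\ell\}$. They are closed under composition, since

$$\max\{\max\{z+p,q\}+p',q'\}=\max\{z+(p+p'),\max\{q+p',q'\}\}.$$

Each rake thus needs $\mathcal O(1)$ new binary sums and maxima. We obtain circuits with $\mathcal O(s)$ gates and depth $\mathcal O(\ln(2s))$. They compute the same functions, so $M$ is unchanged. $\square$

### 4.2 Analysis with Fixed Smoothing Parameters

The Moreau envelope of an $M$-Lipschitz convex function has $\alpha\beta=M^2/2$. Fixed smoothings of the gates cannot approach this value in general, even if each gate is tuned separately.

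**Proposition 1.** *For every prime $k$ there is a circuit $F$ of size $\mathcal O(k^3)$, with two nonlinear layers and $\Gamma=\mathcal O(\sqrt{\ln k})$, that is globally $M$-Lipschitz and has the following property. Replace each nonlinear gate by any convex function at finite uniform distance from it, and call the result $\tilde F$. If $\tilde F$ is $L$-smooth and $\tilde F\le F\le\tilde F+\delta$, then*

$$L\delta\ge kM^2/4 .$$

*Proof.* Take a variable $x_a$ for each point $a\in\mathbb F_k^2$ and a variable $y_\ell$ for each non-vertical line $\ell$. Define

$$F(x,y)=\sum_{i\in\mathbb F_k}\ \max_{\ell\text{ of slope }i}\Big\{y_\ell+\sum_{a\in\ell}|x_a|\Big\}.$$

Lines of different slopes meet in exactly one point. Every affine piece of $F$ therefore has a gradient of squared norm at most $k^2+k(k-1)+k$, and we may take $M^2=2k^2$.

Let $\tilde h$ replace a maximum gate. The function $t\mapsto\tilde h(z+te_j)-t$ is convex and bounded for $t\ge0$, so it converges as $t\to\infty$. The limit is convex in $z$ and at bounded distance from $z_j$, so it equals $z_j$ plus a constant.

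Let $\phi_{i,a}$ replace the copy of $|x_a|$ under slope $i$. Choose one line $\ell_i$ of each slope, set all $y_{\ell_i}=t$, subtract $kt$ and let $t\to\infty$. We find that

$$G(x)=\sum_i\sum_{a\in\ell_i}\phi_{i,a}(x_a)$$

satisfies $\omega_G(0;x)\le L\|x\|^2$. It also differs from $\sum_i\sum_{a\in\ell_i}|x_a|$ by a function of oscillation at most $\delta$.

The function $t-\frac12\omega_{\phi_{i,a}}(0;t)$ is concave and bounded for $t\ge0$, so it increases to a limit $b_{i,a}$. Comparing $x=0$ with $x=\pm t\mathbf 1$ as $t\to\infty$ gives $\sum_i\sum_{a\in\ell_i}b_{i,a}\le\delta$. Averaging over the choice of lines yields

$$\sum_{i,a}b_{i,a}\le k\delta .$$

Now choose all the lines through one point $a$, and take $x=te_a$. Then $kt-\sum_ib_{i,a}\le Lt^2/2$. With $t=k/L$, this gives $\sum_ib_{i,a}\ge k^2/(2L)$. Summing over the $k^2$ points gives $k\delta\ge k^4/(2L)$, as claimed. $\square$

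**Remark 1.** On this example, the standard guarantee $\sqrt{\alpha\beta}R/\varepsilon$ for gatewise smoothing is at least of order $\sqrt k\,MR/\varepsilon$. When $k\ge(MR/\varepsilon)^2$, this is no better than the black-box rate. Theorem 2 gives $\tilde{\mathcal O}(\sqrt{\ln k}\,MR/\varepsilon)$.

### 4.3 A Matching Lower Bound

Consider deterministic methods that know the gates and $b$, may compute without limit, and access $A$ through queries $(x,p)\mapsto(Ax,A^\top p)$. Ad-Sm uses $\mathcal O(1)$ such queries per iteration.

**Theorem 4 (Lower bound).** *Let $\nu,T\ge1$ be integers and $K=\nu T$. There are gates defining a function $\Phi$ with $\Gamma=\mathcal O(\sqrt{\nu\ln(2K)})$, and a vector $b$, with the following property. For every deterministic method that makes fewer than $K$ queries and returns $\bar x$ in the unit ball of $\mathbb R^{2K}$, there is a matrix $A$ such that $F(x)=\Phi(Ax+b)$ is $3$-Lipschitz and*

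$$F(\bar x)-\min_{\|x\|\le1}F(x)\ge\frac{\sqrt\nu}{2K}.$$

*Proof.* Let $L=4K^3$ and $\delta=K/L$. Arrange the rows of $A$ in $T+L^2$ groups of $L^\nu$ rows each. Let $z_j$ be the part of a vector $z$ in group $j$, and put

$$\Phi(z)=d_-\big((\max_iz_{j,i})_j\big),\qquad\|z\|_*^2=\sum_j\|z_j\|_\infty^2,\qquad\|p\|_\circ^2=\sum_j\|p_j\|_1^2 .$$

The two norms are dual, and $\Phi$ is $1$-Lipschitz in $\|\cdot\|_*$. Lemma 1 gives the bound on $\Gamma$. Let $J_0$ be the first group, $\chi_0=\mathbf 1_{J_0}$ and $b=\chi_0/\sqrt K$. We may assume that exactly $K-1$ queries are made.

*Step 1: choose rows that the queries barely see.* After the $k$th query $(x_k,p_k)$, let $P_k=\operatorname{span}(p_1,\dots,p_k)$. By Auerbach's lemma, $(P_k,\|\cdot\|_\circ)$ has a basis of unit vectors whose coordinate functionals have norm one. Let $\mu$ be the sum of the entrywise absolute values of these vectors. Then $\|\mu\|_\circ\le K$, and $|p|\le\|p\|_\circ\,\mu$ entrywise for all $p\in P_k$. We choose a set $J_k$ of rows with $\mu(J_k)\le\delta$.

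- If $\nu\nmid k$, let $J_k$ consist of the $|J_{k-1}|/L$ rows of $J_{k-1}$ with the smallest $\mu$. Since $J_{k-1}$ lies in one group, $\mu(J_k)\le K/L=\delta$.
- If $\nu\mid k$, let $J_k$ be an unused group of $\mu$-mass at most $\delta$. One exists, because fewer than $K^2/\delta^2=L^2$ groups have larger mass and fewer than $T$ have been used.

The functional $p\mapsto\mathbf 1_{J_k}^\top p$ has norm at most $\delta$ on $P_k$. By the Hahn–Banach theorem, there is $\chi_k\perp P_k$ with $\|\chi_k-\mathbf 1_{J_k}\|_*\le\delta$.

*Step 2: answer the queries.* Put $x_K=\bar x$ and $\chi_K=0$. For each $k\le K$, once $x_k$ is known, choose a unit vector $v_k$ orthogonal to $x_1,\dots,x_k,v_1,\dots,v_{k-1}$. Define

$$A=\sum_{k=1}^K(\chi_k-\chi_{k-1})v_k^\top .$$

By orthogonality, terms with index above $k$ affect neither $Ax_k$ nor $A^\top p_k$. Each query can therefore be answered when it is made, consistently with the final matrix.

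*Step 3: evaluate the instance.* With $\xi_k=v_k^\top x$ and $\xi_0=1/\sqrt K$,

$$Ax+b=\sum_{k=0}^{K-1}(\xi_k-\xi_{k+1})\chi_k .\tag{10}$$

This vanishes at the unit vector $K^{-1/2}\sum_kv_k$, so the minimum of $F$ is $0$.

Replacing each $\chi_k$ by $\mathbf 1_{J_k}$ changes (10) by at most $2\delta\sqrt K\|x\|\le\|x\|/(2K)$ in $\|\cdot\|_*$. After this replacement, unused groups are zero. For $0\le t<T$, the entries in the group $J_{t\nu}$ take exactly the values $\xi_{t\nu}-\xi_k$ with $t\nu<k\le(t+1)\nu$.

The same description with $\xi_0=0$ applies to $Ax$. It gives $\|Ax\|_*\le2\|x\|+\|x\|/(2K)$, so $F$ is $3$-Lipschitz.

At $\bar x$ we have $\xi_K=0$, so the $T$ differences $\xi_{t\nu}-\xi_{(t+1)\nu}$ sum to $1/\sqrt K$. By the Cauchy–Schwarz inequality,

$$F(\bar x)\ge\Big(\sum_{t<T}[\xi_{t\nu}-\xi_{(t+1)\nu}]_+^2\Big)^{1/2}-\frac1{2K}\ge\frac1{\sqrt{KT}}-\frac1{2K}\ge\frac{\sqrt\nu}{2K}.\qquad\square$$

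**Remark 2.** After $K$ queries, Theorem 4 forces an error of order $\Gamma MR/(K\sqrt{\ln(2K)})$, while Theorem 2 attains order $\Gamma MR\sqrt{\ln(2K)}/K$. This holds from $\nu=1$ up to $\nu=K$, where the lower bound equals the subgradient rate $MR/\sqrt K$. For constant $\Gamma$, the bound of [10] for $\|Ax-b\|$ applies. The worst-case number of queries is therefore

$$\tilde\Theta\big(\min\{\Gamma MR/\varepsilon,\ (MR/\varepsilon)^2\}\big).$$

## 5 Conclusion

For compositions of standard convex atoms, a smoothing of the whole function need not be supplied. Adapting one parameter per atom gives a quadratic speedup in the black-box constants $M$ and $R$, at the cost of a factor $\Gamma$ that is necessary in the worst case.

Our results assume exact arithmetic, and do not cover extended-valued atoms or the partial minimization rule. One quantitative question also remains open. The instances of Theorem 4 are exponentially large in $\nu$ and have depth $\tilde{\mathcal O}(\nu)$ when written with binary gates. For binary circuits of depth $D$, the optimal dependence on depth thus lies between $\sqrt D$ and $D$, up to logarithms.

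## Appendix

### Proof of Lemma 1

(a) Apply the same substitution or addition to $h_\eta$. For $ch$ with $c>0$, use $c\,h_{\eta/c}$.

In (b) and (d), fix $z,d$ with $\omega_h(z;d)\le\eta$, and put

$$\phi(s)=h_\eta(z+sd)-h_\eta(z)-s\nabla h_\eta(z)^\top d\ge0,\qquad\omega(s)=\phi(s)+\phi(-s).$$

Since $\omega_{h_\eta}\le\omega_h+2\eta$, we have $\omega(s)\le3\eta s$ on $[0,1]$.

(b) Let $L_t(z)=t\ln(k^{-1}\sum_ie^{z_i/t})$, with $L_0=\max$. The function $L_t(z)$ is the maximum over the simplex of $p^\top z$ minus $t$ times a relative entropy that lies in $[0,\ln k]$. For $h=L_{t_0}$ we take $h_\eta=L_t$ with $t=t_0+\eta/\ln k$, and then $h_\eta\le h\le h_\eta+\eta$. For matrices, apply $L_t$ to the eigenvalues.

In both cases $\phi(s)=t\ln\mathbb Ee^{sY/t}$ for a bounded random variable $Y$. For vectors this is immediate. For matrices it follows from Stahl's theorem [15], by which $s\mapsto\operatorname{tr}e^{Z+sD}$ is the Laplace transform of a compactly supported positive measure whenever $Z$ and $D$ are symmetric.

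Let $s_0=1/(3\ln k)$, so that $\omega(s_0)\le3\eta s_0\le t$. For $0\le s\le s_0$, we use $\ln a\le a-1$, the power series of $\cosh$, and $e^a-1\le2a$ on $[0,1]$:

$$\omega(s)\le2t\,\mathbb E[\cosh(sY/t)-1]\le\frac{s^2}{s_0^2}\,t\big(e^{\phi(s_0)/t}+e^{\phi(-s_0)/t}-2\big)\le\frac{2s^2}{s_0^2}\,\omega(s_0)\le\frac{6\eta s^2}{s_0}.$$

For $s>s_0$, we have $\omega(s)\le3\eta s^2/s_0$. Thus $\kappa=18\ln k$ suffices.

(c) Take $h_\eta=h$. It suffices to show that

$$\omega_h(z;sd)\le8s^2\,\omega_h(z;d)\qquad(0\le s\le1).\tag{11}$$

For $s\ge1/2$ this follows from convexity. Otherwise we use

$$\omega_h(z;d)=d^2\int_{-1}^1(1-|t|)\,h''(z+td)\,dt .$$

For the listed functions, $h''$ is quasiconvex. Let $\bar h$ be the larger of the values $h''(z\pm d/2)$. Then $h''(z+td)\le\bar h$ for $|t|\le1/2$, and $h''(z+td)\ge\bar h$ on at least one of $[-1,-1/2]$ and $[1/2,1]$. Hence $\omega_h(z;sd)\le s^2d^2\bar h$ and $\omega_h(z;d)\ge d^2\bar h/8$.

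(d) Since $\|z\|=\|(z,-z)_+\|$, it suffices to treat $h(z)=\|z_+\|$. Take $h_\eta(z)=(\|z_+\|^2+\eta^2)^{1/2}-\eta$. Put $Z=(z,\eta)$, $D=(d,0)$, $\rho=\|Z_+\|\ge\eta$ and $a=\nabla h_\eta(z)^\top d/\rho$. Then

$$\|(Z+sD)_+\|=\rho(1+sa)+\phi(s).$$

Nonnegativity at $s=\pm1$ gives $|a|\le4$. Let $D'=D-aZ$. For $|t|\le1/8$, homogeneity gives

$$\beta(t):=\|(Z+tD')_+\|-\rho=(1-ta)\,\phi\Big(\frac t{1-ta}\Big)\in[0,3\eta|t|].$$

The function $\chi(t)=\|(Z+tD')_+\|^2-\rho^2=\beta(t)(\beta(t)+2\rho)$ is therefore nonnegative, and $\chi(\pm1/8)\le\eta\rho$. Applying (11) to $z_+^2$ in each coordinate gives

$$\chi(t)+\chi(-t)\le8(8t)^2\cdot2\eta\rho .$$

Hence $\beta(t)\le\chi(t)/(2\rho)\le512\,\eta t^2$. For $|s|\le1/16$, put $t=s/(1+sa)$, so that $|t|\le1/12$. Then

$$\phi(s)=(1+sa)\beta(t)\le\frac{512\,\eta s^2}{1+sa}\le700\,\eta s^2 .$$

For $s>1/16$, we have $\omega(s)\le48\eta s^2$. Thus $\kappa=1400$ suffices. $\square$

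### Proof of Lemma 3

The claim is trivial for affine gates. Otherwise, drop the index $v$, and put $\delta=c^+-c$ and $\Omega=\omega_h(z;td)+2\eta$. The subgradient inequality at $z-d$ and convexity give

$$\delta\le\omega_{h_\eta}(z;d)\le\omega_{h_\eta}(z;td)/t\le\Omega/t .$$

We claim that $\eta\delta\le\kappa\Omega^2/t^2$. If $\eta\le\Omega/t$, this follows from the last display. Otherwise $\eta>0$, and $t'=t\eta/\Omega$ lies in $(1,t]$. Then $\omega_h(z;t'd)\le(t'/t)\Omega=\eta$, and Definition 2 with $s=1/t'$ gives

$$\delta\le\kappa\eta/t'^2=\kappa\Omega^2/(\eta t^2).$$

Finally, $c\le2\eta$ implies $(c^+)^2-c^2=2c\delta+\delta^2\le(4\kappa+1)\Omega^2/t^2$. $\square$

### Proof of Lemma 4

Let $V_k$ be uniform on $(0,1)$ and let $\epsilon_k$ be uniform signs, all independent. Put

$$\zeta_k=\min\{V_k^{-1/2},\sqrt N\},\qquad U'=\lambda\sum_k\epsilon_k\zeta_ku_k .$$

Then $\zeta_k\ge1$ and $\mathbb E\zeta_k^2=1+\ln N$, so $\mathbb E\|U'\|^2\le\lambda^2\tau^2(1+\ln N)$. Let $U=U'$ if $\|U'\|\le3\lambda\tau\sqrt{1+\ln N}$, and $U=0$ otherwise. By Markov's inequality, $\mathbb P(U\ne U')\le1/9$.

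The claim is trivial if all $e_k$ vanish, so by scaling we may assume $\sum_ke_k^2=1$. The indices with $e_k\le1/(2\sqrt N)$ contribute at most $1/4$ to this sum. Every other index satisfies

$$\mathbb P(\zeta_ke_k<1/2)=\mathbb P(V_k>4e_k^2)\le e^{-4e_k^2}.$$

Hence $\max_k\zeta_ke_k\ge1/2$ with probability at least $1-e^{-3}$.

Condition on $(\zeta_k)$, and let $j$ attain this maximum. Reversing all signs except $\epsilon_j$ turns $U'$ into a vector $U''$ with the same conditional law, and $(U'+U'')/2=\pm\lambda\zeta_ju_j$. Since $\Psi$ is convex and even,

$$\max\{\Psi(U'),\Psi(U'')\}\ge\Psi(\lambda\zeta_ju_j)\ge\lambda\zeta_je_j .$$

So $\Psi(U')\ge\lambda\zeta_je_j$ with conditional probability at least $1/2$. Altogether,

$$\mathbb P\big(\Psi(U)\ge\lambda/2\big)\ge\frac{1-e^{-3}}2-\frac19>\frac13 .$$

As $\Psi\ge0$, we conclude that $\mathbb E\Psi(U)\ge\lambda/6$. $\square$

## References

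1. Abrahamson, K., Dadoun, N., Kirkpatrick, D.G., Przytycka, T.: A simple parallel tree contraction algorithm. J. Algorithms **10**, 287–302 (1989)
2. Beck, A., Teboulle, M.: Smoothing and first order methods: a unified framework. SIAM J. Optim. **22**, 557–580 (2012)
3. Boţ, R.I., Hendrich, C.: A variable smoothing algorithm for solving convex optimization problems. arXiv:1207.3254 (2012)
4. de Rooij, S., van Erven, T., Grünwald, P.D., Koolen, W.M.: Follow the leader if you can, hedge if you must. J. Mach. Learn. Res. **15**, 1281–1316 (2014)
5. Farina, G., Kroer, C., Sandholm, T.: Regret circuits: composability of regret minimizers. ICML (2019)
6. Hoda, S., Gilpin, A., Peña, J., Sandholm, T.: Smoothing techniques for computing Nash equilibria of sequential games. Math. Oper. Res. **35**, 494–512 (2010)
7. Kornowski, G., Shamir, O.: The oracle complexity of simplex-based matrix games. arXiv:2412.06990
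8. Lemaréchal, C., Nemirovskii, A., Nesterov, Y.: New variants of bundle methods. Math. Program. **69**, 111–147 (1995)
9. Mensch, A., Blondel, M.: Differentiable dynamic programming for structured prediction and attention. ICML (2018)
10. Nemirovski, A.: Information-based complexity of linear operator equations. J. Complexity **8**, 153–175 (1992)
11. Nemirovski, A., Yudin, D.: Problem Complexity and Method Efficiency in Optimization. Wiley (1983)
12. Nesterov, Y.: Smooth minimization of non-smooth functions. Math. Program. **103**, 127–152 (2005)
13. Orabona, F., Argyriou, A., Srebro, N.: PRISMA: proximal iterative smoothing algorithm. arXiv:1206.2372 (2012)
14. Samakhoana, T., Grimmer, B.: The optimal smoothings of sublinear functions and convex cones. arXiv:2508.06681 (2025)
15. Stahl, H.R.: Proof of the BMV conjecture. Acta Math. **211**, 255–290 (2013)
16. Tran-Dinh, Q.: Adaptive smoothing algorithms for nonsmooth composite convex minimization. arXiv:1509.00106 (2015)
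17. Tseng, P.: On accelerated proximal gradient methods for convex-concave optimization. Manuscript (2008)
18. Xin, B., Deng, Q.: Optimal first-order methods for a class of structured Hölder-smooth problems. arXiv:2610.21595 (2026)
19. Zhang, P., Shanbhag, U.V., Fang, E.X.: A smoothed augmented Lagrangian framework for convex optimization with nonsmooth constraints. J. Sci. Comput. **104**, 46 (2025)
20. Zhang, Z., Lan, G.: Solving convex smooth function constrained optimization is almost as easy as unconstrained optimization. arXiv:2210.05807 (2022)
21. Pisier, G.: Factorization of operators through $L_{p\infty}$ or $L_{p1}$ and non-commutative generalizations. Math. Ann. **276**, 105–136 (1986)
22. Grant, M., Boyd, S., Ye, Y.: Disciplined convex programming. In: Global Optimization: From Theory to Implementation, pp. 155–210. Springer (2006)
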